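\documentclass[authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand*{\lo}{\underline{l}}
\newcommand*{\hi}{\overline{l}}

\begin{document}
\begin{frontmatter}
\title{A short existence proof for switched effort equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heinsalu (2017) gives conditions under which a high-cost sender exerts more effort than a low-cost one when effort is monitored through a Poisson signal. This paper offers a short, self-contained proof that equilibria of this kind exist under those conditions. The value functions in the conditions are made explicit, and two slips that concern a positive minimal signal rate are corrected.

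The equilibrium is read off one initial value problem and verified by one payoff identity. The same argument covers the conditions on value functions and those on primitives, with or without fully revealing signals.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A politician can make scandals rarer by obeying the law, and doing so is cheaper for an honest politician than for a corrupt one. If voters see only the scandals, then one expects the honest type to try harder. \citet{heinsalu2017} found conditions under which the order is reversed for a while. His \emph{switched effort equilibria} begin with an \emph{early career}, in which only the corrupt type exerts effort. A politician who gets through it without a scandal becomes an \emph{insider}, whose reputation no longer changes. A scandal raises his reputation but puts him under \emph{scrutiny}, where only the honest type exerts effort and a second scandal leaves him permanently \emph{tainted}. The corrupt type works early on because he fears scrutiny.

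The existence result has three versions, Propositions 2, 3 and 6 of \citet{heinsalu2017}, called H2, H3 and H6 below.\footnote{All numbering and comparisons refer to the arXiv version.} H2 places conditions on value functions. H3 and H6 place them on primitives, for a zero and a positive minimal signal rate respectively. The original argument imports a verification theorem for controlled jump processes and chooses the early-career effort one belief at a time, taking the values as given. To obtain H3, it then establishes continuity of the values by estimating the probability of reaching insider status and the time this takes. The proof of H6 is omitted. The values depend on the efforts being chosen, and the argument does not produce a mutually consistent pair.

The present paper starts from the insider's belief, where the values are known, and works backwards. The high-cost type's value determines his effort, and his effort determines the slopes of both values. The early career is therefore the solution of an initial value problem. Efforts and values are consistent by construction. Continuity at the insider's belief is the initial condition, so no estimates are needed. The verification theorem is replaced by an identity that takes a few lines to prove, and the only theorem imported is Peano's on differential equations.

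Prop.~\ref{prop:values} below is H2, with the conditions imposed on the values of the strategy being constructed. Prop.~\ref{prop:prim} contains H3 and H6 and follows immediately. For a positive minimal signal rate, a sign and an endpoint in the original statements are corrected, as explained in Section~\ref{sec:compare}.

\subsection{Literature}

In the signalling model of \citet{spence1973}, lower cost leads to weakly higher effort. \citet{feltovich+2002} break this order using three types and exogenous information. Later work on dynamic signalling includes \citet{heinsalu2018}, in which effort is observed with noise, and \citet{starkov2022}, in which actions are observed and off-path beliefs are restricted. There does not seem to be another proof of the existence result treated here.

The closest work is \citet{heinsalu2017}. The model, the regimes, the sufficient conditions, the values under scrutiny and the intermediate value step that solves the first-order condition are all taken from that paper.

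The tools are also known. Solving a static incentive condition and substituting the solution into a differential equation for the value is the method of \citet{faingold+sannikov2011}, who study reputation under Brownian noise. The payoff identity is Dynkin's formula for a piecewise deterministic process \citep{davis1993}, proved here directly. Truncating a nonlinearity and then checking that the truncation is inactive is a standard device for differential equations. The contribution of this paper is to combine these into a short and complete proof.

\section{Setup}

The sender privately knows his type $\theta\in\{G,B\}$. The market's belief at time $t\geq0$ is recorded as the log likelihood ratio $L_t\in[-\infty,\infty]$ of $G$ to $B$. At belief $l$, the sender receives the flow benefit $\beta(l)$, where $\beta$ is bounded, strictly increasing and continuously differentiable, with limits $\beta(-\infty)=\beta_{\min}$ and $\beta(\infty)=\beta_{\max}$. Effort $e\in[0,1]$ has flow cost $c_\theta(e)$. Each $c_\theta$ is convex, strictly increasing and continuously differentiable, with $c_\theta(0)=0$ and $c_G'(1)<c_B'(0)$. The discount rate is $r>0$.

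Public signals arrive at times $\tau_1<\tau_2<\dots$ with intensity $\rho(e_t)$, where
\[
\rho(e)=\lambda(1-e)+d,\qquad \lambda>0,\quad d\geq0 .
\]
By the definition of intensity \citep[Ch.~II]{bremaud1981}, every bounded predictable process $H$ satisfies
\begin{align}
\label{intensity}
\mathbb{E}\sum_k \exp(-r\tau_k)H_{\tau_k}=\mathbb{E}\int_0^\infty \exp(-rt)\rho(e_t)H_t\,dt .
\end{align}

A \emph{strategy} is a pair $e^*=(e_G^*,e_B^*)$ of measurable maps from beliefs to efforts. When the market expects $e^*$, Bayes' rule makes the belief drift between signals and jump from $l=L_{t-}$ to $j(l)$ at a signal, where
\begin{align}
\label{bayes}
\frac{dL_t}{dt}=\lambda\left[e_G^*(L_t)-e_B^*(L_t)\right],\qquad j(l)=l+\ln\frac{\rho(e_G^*(l))}{\rho(e_B^*(l))}.
\end{align}
As in \citet{heinsalu2017}, the drift equation is meant in integrated form, $0/0=1$, and the beliefs $\pm\infty$ are absorbing. A predictable effort process $(e_t)$ gives type $\theta$ the payoff
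\begin{align}
\label{payoff}
J_\theta=\mathbb{E}\int_0^\infty\exp(-rt)\left[\beta(L_t)-c_\theta(e_t)\right]dt .
\end{align}

\begin{defi}
An \emph{equilibrium} is a strategy $e^*$ together with a belief process obeying~\eqref{bayes} such that, for each type and each initial belief, $e_t=e_\theta^*(L_{t-})$ maximises~\eqref{payoff}.
\end{defi}
Deviations may depend on the whole history, so they include the Markov deviations considered in the original paper. The following lemma reduces optimality to a static problem.

\begin{lemma}
\label{lem:identity}
Fix $e^*$, a belief process obeying~\eqref{bayes}, a type and an initial belief $L_0$. Let $V_\theta$ be measurable and bounded on the beliefs reachable from $L_0$, and write $\Delta_\theta(l)=V_\theta(l)-V_\theta(j(l))$. Suppose that along each signal-free path of the belief, $V_\theta$ is absolutely continuous in time and, almost everywhere,
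\begin{align}
\label{account}
\frac{dV_\theta}{dt}=rV_\theta-\beta+c_\theta(e_\theta^*)+\rho(e_\theta^*)\Delta_\theta .
\end{align}
Then, with $h_\theta(e,l)=\lambda e\Delta_\theta(l)-c_\theta(e)$, every effort process yields
\begin{align}
\label{identity}
J_\theta=V_\theta(L_0)+\mathbb{E}\int_0^\infty\exp(-rt)\left[h_\theta(e_t,L_t)-h_\theta(e_\theta^*(L_t),L_t)\right]dt .
\end{align}
In particular, $e^*_\theta$ is optimal if $e_\theta^*(l)$ maximises $h_\theta(\cdot,l)$ at every $l$.
\end{lemma}
The lemmas and propositions are proved in the appendix.

\section{Switched effort equilibria}

Fix real numbers $\lo<l_1$ and $\hi\in(l_1,\infty]$. The early career is an interval $I$, equal either to $(\lo,l_1)$ or to $(\lo,l_0]$ for some $l_0\in(\lo,l_1)$. Scrutiny is $S=[l_1,\hi)$, where the efforts are $s_G=1$ and $s_B=0$. Outside $I\cup S$, both efforts are zero, the belief is constant and the value is $\beta/r$.

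Under scrutiny, the belief rises at speed $\lambda$ and a signal lowers it by $\kappa=\ln\frac{\lambda+d}{d}$, with $\kappa=\infty$ if $d=0$. It is assumed throughout that
\begin{align}
\hi\leq\lo+\kappa, \tag{f}
\end{align}
so such a signal sends the belief below $\lo$. The candidate value under scrutiny is
\begin{align}
\label{W}
W_\theta(l)&=\int_0^\infty\exp\left(-[r+\rho(s_\theta)]t\right)g_\theta(l+\lambda t)\,dt,\\
g_\theta(z)&=\begin{cases}
\beta(z)-c_\theta(s_\theta)+\rho(s_\theta)\beta(z-\kappa)/r&\text{if }z<\hi,\\
\beta(\hi)+\rho(s_\theta)\beta(\hi)/r&\text{if }z\geq\hi.
\end{cases}\notag
\end{align}
If $\hi$ is finite, then $W_\theta(\hi)=\beta(\hi)/r$. Otherwise $W_\theta(\hi)$ denotes the limit at infinity. The function $g_\theta$ is bounded and increasing, and below $\hi$ it is continuous and strictly increasing. Hence $W_\theta$ is continuous and strictly increasing on $[l_1,\hi]$.

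In the early career, $G$ exerts no effort. By~\eqref{bayes}, a signal at $l\in[\lo,l_1)$ leads to $y\in[l_1,\hi]$ when the effort expected of $B$ is
\[
a(l,y)=\frac{\lambda+d}{\lambda}\left[1-\exp(l-y)\right],
\]
which lies in $(0,1]$ by (f). The first-order condition for this effort says that the value of $B$ at $l$ equals
\[
\Phi(l,y)=W_B(y)+\frac{c_B'(a(l,y))}{\lambda}.
\]
The function $\Phi$ is continuous, and strictly increasing in $y$. So for each real $x$ there is a unique $y\in[l_1,\hi]$ that brings $\Phi(l,y)$ closest to $x$. Call it $Y(l,x)$.

The belief falls at speed $\lambda e_B$ during the early career. Equation~\eqref{account} thus becomes an initial value problem for the candidate values $(v_G,v_B)$:
\begin{gather}
\label{ivp}
\lambda e_B\,v_\theta'=\beta(l)-c_\theta(e_\theta)-rv_\theta-\rho(e_\theta)\left[v_\theta-W_\theta(y)\right],\qquad v_\theta(\lo)=\frac{\beta(\lo)}{r},\\
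\text{where}\quad y=Y(l,v_B),\quad e_B=a(l,y),\quad e_G=0.\notag
\end{gather}

\begin{lemma}
\label{lem:ivp}
Under (f), problem~\eqref{ivp} has a continuously differentiable solution on $[\lo,l_1)$.
\end{lemma}

A candidate is therefore always available. The next result says when it is an equilibrium. Conditions (a) and (b) are the incentive constraints under scrutiny, and (c) keeps $G$ idle in the early career. Conditions (d) and (e) make the closest approach to the first-order condition of $B$ an exact solution.

\begin{prop}
\label{prop:values}
Assume (f) and let $(v_G,v_B)$ be any solution of~\eqref{ivp}. If
\begin{enumerate}[(a)]
\item $W_G(l)-\beta(l-\kappa)/r\geq c_G'(1)/\lambda$ for all $l\in S$,
\item $W_B(l)-\beta(l-\kappa)/r\leq c_B'(0)/\lambda$ for all $l\in S$,
\item $\sup_I v_G-W_G(l_1)\leq c_G'(0)/\lambda$,
\item $\sup_I v_B-W_B(\hi)< c_B'(1)/\lambda$,
\item $\inf_I v_B-W_B(l_1)\geq c_B'(a(\lo,l_1))/\lambda$,
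\end{enumerate}
then there is an equilibrium with
\begin{itemize}
\item[] $e_B^*>e_G^*=0$ on $I$,
\item[] $e_B^*=0$, $e_G^*=1$ on $S$,
\item[] $e_B^*=e_G^*=0$ elsewhere.
\end{itemize}
The efforts at the single point $l_1$ may be changed at will. In particular, if $I=(\lo,l_1)$, then the first two regions may be taken to be $(\lo,l_1]$ and $(l_1,\hi)$.
\end{prop}

Replacing $v_\theta$ by its initial value gives conditions on primitives alone.

\begin{prop}
\label{prop:prim}
Assume (a), (b), (f) and
\begin{itemize}
\item[(c$'$)] $\beta(\lo)/r-W_G(l_1)< c_G'(0)/\lambda$,
\item[(d$'$)] $\beta(\lo)/r-W_B(\hi)< c_B'(1)/\lambda$,
\item[(e$'$)] $\beta(\lo)/r-W_B(l_1)> c_B'(a(\lo,l_1))/\lambda$.
\end{itemize}
Then for some $l_0\in(\lo,l_1)$ there is an equilibrium with $e_B^*>e_G^*=0$ on $(\lo,l_0]$, with $e_B^*=0$, $e_G^*=1$ on $[l_1,\hi)$, and with zero efforts elsewhere.
\end{prop}

The rest of this section discusses the hypotheses and is not used in the proofs.

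\subsection{Relation to the original statements}
\label{sec:compare}

H2 is Prop.~\ref{prop:values} with $I=(\lo,l_1)$. The substitution $z=l+\lambda t$ turns~\eqref{W} into the scrutiny values of \citet{heinsalu2017}. H2 leaves implicit which strategy generates the early-career values in (c)--(e). Its proof takes a strategy under which early signals lead to scrutiny and the effort of $B$ solves his first-order condition. The payoff from following any strategy satisfies~\eqref{account},\footnote{Along a signal-free path $(x_t)$, conditioning on the first signal gives $V_\theta(x_t)=\int_t^\infty\exp\left(-\int_t^s[r+\rho(e_\theta^*(x_u))]du\right)\left[\beta-c_\theta(e_\theta^*)+\rho(e_\theta^*)V_\theta\circ j\right](x_s)\,ds$. Differentiating in $t$ gives~\eqref{account}.} so the payoffs of every strategy of this kind solve~\eqref{ivp}. Prop.~\ref{prop:values} covers all of them, without presuming that one exists.

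H3 is Prop.~\ref{prop:prim} with $d=0$ and $\hi=\infty$. In this case,
\begin{align*}
W_G(l_1)&=\int_{l_1}^\infty\frac{\beta(z)-c_G(1)}{\lambda}\exp\left(-r\frac{z-l_1}{\lambda}\right)dz,\\
W_B(l_1)&=\int_{l_1}^\infty\left[\frac{\beta(z)}{\lambda}+\frac{\beta_{\min}}{r}\right]\exp\left(-(r+\lambda)\frac{z-l_1}{\lambda}\right)dz,\\
W_B(\infty)&=\frac{\beta_{\max}}{r+\lambda}+\frac{\lambda\beta_{\min}}{r(r+\lambda)}.
\end{align*}
These are the expressions in H3, whose free variable $l$ stands for $l_1$. Since $\beta(l-\kappa)=\beta_{\min}$ and $W_\theta$ increases, (a) need only be checked at $l_1$ and (b) at infinity, which is what H3 does.

H6 is Prop.~\ref{prop:prim} with $d>0$. Two slips affect this case only. First, condition (e) of H2 and H6 evaluates $c_B'$ at $1-d/\lambda-(\lambda+d)\exp(\lo-l_1)/\lambda$. The original proof defines this number as the effort that makes the belief jump from $\lo$ to $l_1$. That effort is $a(\lo,l_1)$, which has $+d/\lambda$ in place of $-d/\lambda$ and is the one used here. Second, H6 includes $\hi$ in the scrutiny region. The types must pool at $\hi$, as they do in H2 and in the values on which H6 is based, because otherwise~\eqref{bayes} has no solution starting from $\hi$.

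\subsection{An example}

Let $d=0$, $\hi=\infty$, $r=1$, $\lambda=2$, $\beta(l)=\frac{\exp(l)}{1+\exp(l)}$, $c_\theta(e)=k_\theta e$ and $\lo=\ln3$, so that $\beta(\lo)=\frac34$. Then
\[
W_G(l)=\int_0^\infty \exp(-t)\beta(l+2t)\,dt-k_G,\qquad W_B(l)=\int_0^\infty \exp(-3t)\beta(l+2t)\,dt,
\]
and $W_B(l)<W_B(\infty)=\frac13$. Fix $k_G\in(0,\frac12)$ so small that $W_G(\lo)>\frac34$. For any $l_1>\lo$, the conditions of Prop.~\ref{prop:prim} hold on the nonempty range $\frac{5}{12}<\frac{k_B}{2}<\frac34-W_B(l_1)$.

The same primitives show that H2 cannot be read as imposing (c)--(e) on the values of an arbitrary strategy of the right form. For small $\epsilon>0$, let
\[
l_1=\lo+\epsilon,\qquad I=(\lo,l_1),\qquad w=W_B(l_1),\qquad \tfrac{k_B}{2}=\tfrac34-w-4\epsilon .
\]
If the market expects $e_B^*=\frac12$ on $I$, then the early career lasts at most $\epsilon$. During it, flow payoffs are within $2$ of $\frac34$, and signals arrive at rate at most $2$ and lead to scrutiny values within $1$ of $\frac34$. Both values on $I$ are thus within $4\epsilon$ of $\frac34$, so (a)--(f) hold for this strategy.

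Nonetheless, no equilibrium has $e_B^*>e_G^*=0$ on all of $I$ and the prescribed efforts elsewhere. Suppose one does, and count $l_1$ as part of the regime into which the belief drifts from it. In the early career, the payoff of $B$ satisfies
\[
\tfrac14+\tfrac23w\leq V_B\leq\tfrac34+\epsilon .
\]
The lower bound holds because zero effort secures a flow of at least $\frac34$ until scrutiny, which comes no sooner than the first signal and is worth at least $w$. The upper bound holds because his flow before scrutiny is at most $\beta(l_1)$, and $W_B<\frac13$.

Follow the signal-free path from the midpoint of $I$. At almost all times before it leaves $I$, we have $\Delta_B\geq\frac{k_B}{2}$. Otherwise, by~\eqref{identity}, $B$ would gain from choosing zero effort wherever this fails. A jump within the early career has $\Delta_B\leq\frac23(\frac34-w)+\epsilon<\frac{k_B}{2}$, and a jump to $\infty$ has $\Delta_B<0$. So the jumps lead to scrutiny, and
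\[
\tfrac34-4\epsilon\leq W_B(j)+\tfrac{k_B}{2}\leq V_B\leq\tfrac34+\epsilon .
\]
By~\eqref{account}, $V_B$ rises along the path at rate at least $k_B-5\epsilon>\frac12$, so the path must leave $I$ within time $10\epsilon$. On the other hand, $W_B(j)\leq W_B(l_1)+5\epsilon$ and $W_B'$ is continuous and positive, so $j-l_1=O(\epsilon)$ and $e_B^*=1-\exp(l-j)=O(\epsilon)$. In time $10\epsilon$, the belief therefore moves by $O(\epsilon^2)$, which is less than the required $\epsilon/2$.

\section{Conclusion}

The early career of a switched effort equilibrium looks like a fixed point problem between an effort function and a value function. It is in fact an initial value problem, because the belief drifts in one direction and every signal leads to a regime whose values are already known. This gives all three versions of the existence result at once. The other results of \citet{heinsalu2017}, such as the extension to exogenous information revelation, are not treated here.

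\appendix
\section{}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The process $\exp(-rt)V_\theta(L_t)$ tends to zero. Adding up its changes between signals and at signals gives
\[
-V_\theta(L_0)=\int_0^\infty\exp(-rt)\left[\frac{dV_\theta}{dt}-rV_\theta\right]dt-\sum_k\exp(-r\tau_k)\Delta_\theta(L_{\tau_k-}).
\]
Take expectations and apply~\eqref{intensity} and~\eqref{account}. Since $\rho(e_\theta^*)-\rho(e_t)=\lambda(e_t-e_\theta^*)$,
\[
-V_\theta(L_0)=\mathbb{E}\int_0^\infty\exp(-rt)\left[-\beta+c_\theta(e_\theta^*)+\lambda(e_t-e_\theta^*)\Delta_\theta\right]dt .
\]
Adding~\eqref{payoff} gives~\eqref{identity}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ivp}]
The function $Y$ is continuous, being the unique minimiser of a jointly continuous function over the compact interval $[l_1,\hi]$ of the extended real line. Also $e_B\geq a(l,l_1)>0$. Division by $\lambda e_B$ therefore puts~\eqref{ivp} in the form $v'=F(l,v)$, where $F$ is continuous on $[\lo,l_1)\times\mathbb{R}^2$ and $|F(l,v)|\leq K(l)(1+|v|)$ for a continuous $K$. Any such problem has a solution on all of $[\lo,l_1)$: Peano's theorem gives a local solution, and linear growth rules out blow-up \citep[Chs.~II--III]{hartman1964}.
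\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:values}]
\emph{The first-order condition holds exactly.} The claim is that
\[
\Phi(l,l_1)\leq v_B(l)<\Phi(l,\hi)\qquad\text{for all }l\in I .
\]
The left inequality follows from (e), because $a(l,l_1)\leq a(\lo,l_1)$ and $c_B$ is convex. If $\hi=\infty$, then $d=0$ and $a(l,\hi)=1$, so the right inequality follows from (d). If $\hi<\infty$, then $v_B$ starts below $\beta(\hi)/r=W_B(\hi)\leq\Phi(l,\hi)$. It cannot reach $W_B(\hi)$, since at that level~\eqref{ivp} gives $v_B'<0$. This proves the claim. By the intermediate value theorem, $y=Y(l,v_B(l))$ lies in $S$ and $\Phi(l,y)=v_B(l)$.

\emph{Lemma~\ref{lem:identity} applies.} Set $e_B^*(l)=a(l,y)$ on $I$, so that $j(l)=y$, and take the other efforts from the statement. Let $V_\theta$ equal $v_\theta$ on $I$, $W_\theta$ on $S$ and $\beta/r$ elsewhere. Without signals, the belief either falls through $I$ at a continuous positive speed and stops at $\lo$, or rises through $S$ and stops if it reaches $\hi$, or stays constant. At the stopping points, $v_\theta$ and $W_\theta$ equal $\beta/r$. Equation~\eqref{account} is~\eqref{ivp} on $I$ and is trivial outside $I\cup S$. On $S$ it reads $\lambda W_\theta'=[r+\rho(s_\theta)]W_\theta-g_\theta$, which follows from~\eqref{W} by substituting $z=l+\lambda t$ and differentiating. Finally, $V_\theta$ is bounded on the reachable beliefs, because $I$ is never entered from outside and the belief only falls within it.

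\emph{The efforts maximise $h_\theta$.} As $h_\theta$ is concave in effort, it is enough to compare $\lambda\Delta_\theta$ with marginal cost. Outside $I\cup S$, $\Delta_\theta=0$, so zero effort is best. On $S$, (a) and (b) say that $\lambda\Delta_G\geq c_G'(1)$ and $\lambda\Delta_B\leq c_B'(0)$. On $I$, the equality $\Phi(l,y)=v_B(l)$ says that $\lambda\Delta_B=c_B'(e_B^*)$, while (c) and $W_G(y)\geq W_G(l_1)$ give $\lambda\Delta_G\leq c_G'(0)$. So $e^*$ is an equilibrium.

The belief leaves $l_1$ upwards at once and never drifts towards it, so $L_{t-}\neq l_1$ for all $t>0$. The same belief process therefore obeys~\eqref{bayes}, and yields the same payoffs, whatever efforts are assigned to $l_1$.\footnote{If $I=(\lo,l_1)$ and (e) is strict, then the belief may be made to leave $l_1$ downwards instead. In that case $y$ is bounded away from $l_1$ and $e_B$ away from zero, so the solution of~\eqref{ivp} extends to $l_1$ and the checks above apply there too.}
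\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:prim}]
Take a solution from Lemma~\ref{lem:ivp}. It is continuous and starts at $\beta(\lo)/r$, so the strict inequalities (c$'$)--(e$'$) imply (c)--(e) on $I=(\lo,l_0]$ when $l_0$ is close enough to $\lo$. Apply Prop.~\ref{prop:values}.
\end{proof}

\end{document}
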